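\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\arginf}{arg\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\title{Kernel Neural Optimal Transport without the Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
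Korotin, Selikhanovych and Burnaev proved that, for weak costs built from a characteristic
kernel, every solution of the Neural Optimal Transport maximin problem generates the optimal
plan. We give a short, self-contained proof of their theorem. It uses no duality theorem, no
existence theorem for optimal plans and no measurable selection. One inequality, obtained by
perturbing the optimal potential in the manner of Gangbo, replaces all three.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Neural Optimal Transport (NOT, \citealp{not}) looks for an optimal transport (OT) plan by
solving a problem $\sup_f\inf_T\cL(f,T)$ over potentials $f$ and stochastic maps $T$. The inner
problem places no constraint on the output distribution of $T$. Hence, even at an optimal $f^*$,
it may have \emph{fake} minimizers, which generate no OT plan. The main theorem of
\citet[Theorem~2]{knot} states that this never happens for weak costs built from a
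characteristic kernel.

All the proofs known to us go \textbf{from the plan to the minimizer}. An existence theorem
supplies an OT plan, a duality theorem shows that this plan solves the inner problem, and strict
convexity excludes other solutions. Nearly all the work lies in the first two steps.

We go \textbf{from the minimizer to the plan}. If $T^t$ solves the inner problem for the
potential $f^*+th$, then the optimality of $f^*$ gives
\[
\cL(f^*+th,T^t)\le \cL(f^*,T^t).
\]
The transport costs on the two sides cancel. Dividing by $t$ and letting $t\to0$ from either
side shows that $T^0$ has the right output distribution. The theorem follows at once.

\textbf{Contributions.} We prove the main theorem of \citet{knot} in full from two textbook facts
of measure theory (\S\ref{sec-kernel}). We add two complements, on which that proof does not
depend. The optimal potential, which the theorem takes as given, always exists
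(\S\ref{sec-potential}). The other theorem of that paper, which describes the fake solutions for
the weak quadratic cost, follows from completing a square (\S\ref{sec-quadratic}).

\textbf{Notations.} We write $\cC(\cY)$ for the continuous real functions on $\cY$, and
$\cP(\cY)$ for the Borel probability distributions on $\cY$ with the weak topology. We abbreviate
$\int h\,d\mu$ to $\mu(h)$. The couplings of $\bP\in\cP(\cX)$ and $\bQ\in\cP(\cY)$ form the set
$\Pi(\bP,\bQ)$, and $\sharp$ stands for the push-forward. A positive definite symmetric (PDS)
kernel is a function $k(y,y')=\langle u(y),u(y')\rangle_\cH$, where $u$ maps $\cY$ to a Hilbert
space $\cH$. We put $u(\mu)\defeq\int u\,d\mu$. The kernel is \emph{characteristic} when $u(\mu)$
determines $\mu\in\cP(\cY)$.

\section{Background on Optimal Transport}
\label{sec-background}

Except in \S\ref{sec-quadratic}, the set $\cX=\cY\subset\bR^D$ is compact, as in
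\citep[\S3.2]{knot}, and the distributions $\bP,\bQ$ on it are arbitrary.

\textbf{Weak OT formulation.} Following \citet{grst}, a function $C:\cX\times\cP(\cY)\to\bR$
assigns to each $\pi\in\Pi(\bP,\bQ)$ the value
\begin{equation}
\Cost(\pi)\defeq\int_\cX C\big(x,\pi(\cdot|x)\big)\,d\bP(x).
\label{eq-primal}
\end{equation}
A minimizer of \eqref{eq-primal} over $\Pi(\bP,\bQ)$ is an \emph{OT plan}. We work with the
\emph{$\gamma$-weak kernel cost}
\begin{equation}
C(x,\mu)\defeq\iint\Big[\frac12\|u(x)-u(y)\|_\cH^2-\frac\gamma4\|u(y)-u(y')\|_\cH^2\Big]
d\mu(y)\,d\mu(y').
\label{eq-cost}
\end{equation}

\textbf{Neural Optimal Transport.} Fix an atomless distribution $\bS$ on a Polish space $\cZ$.
A \emph{stochastic map} is a measurable $T:\cX\times\cZ\to\cY$, and $T_x$ denotes $T(x,\cdot)$.
For $f\in\cC(\cY)$, the objective of NOT is
\begin{equation}
\cL(f,T)\defeq\int_\cX\Phi_f(x,T_x\sharp\bS)\,d\bP(x),
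\qquad\text{where}\quad
\Phi_f(x,\mu)\defeq C(x,\mu)-\mu(f)+\bQ(f).
\label{eq-L}
\end{equation}
An \emph{optimal potential} is a maximizer of $f\mapsto\inf_T\cL(f,T)$ over $\cC(\cY)$. We assume
no relation between this problem and \eqref{eq-primal}.

\textbf{Facts from measure theory.} We rely on the following two statements.
\begin{enumerate}
\item[(F1)] The space $\cP(\cY)$ is compact and metrizable, and its Borel $\sigma$-algebra is
generated by the maps $\mu\mapsto\mu(A)$ for Borel $A\subset\cY$
\citep[Theorems~17.22, 17.24]{kechris}.
\item[(F2)] For every Borel map $x\mapsto\mu_x\in\cP(\cY)$ there is a stochastic map $T$ with
$T_x\sharp\bS=\mu_x$ for all $x$. For $\bS$ uniform on $[0,1]$, this is
\citep[Lemma~3.22]{kallenberg}. Any atomless $\bS$ is sent to the uniform distribution by a Borel
map \citep[Theorem~17.41]{kechris}.
\end{enumerate}

\section{Solving the Inner Problem of Neural Optimal Transport}

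The main theorem is in \S\ref{sec-kernel}, and the two complements are in \S\ref{sec-potential}
and \S\ref{sec-quadratic}. Complete \emph{proofs} are collected in Appendix~\ref{sec-proofs}.

\subsection{No Fake Solutions for Characteristic Kernels}
\label{sec-kernel}

Here and in \S\ref{sec-potential}, $k$ is a continuous characteristic PDS kernel and $\gamma>0$.
We start by minimizing the integrand of \eqref{eq-L} separately at each $x$.

\begin{lemma}[Pointwise minimizers]
\label{lemma-pointwise}
For every $f\in\cC(\cY)$ and $x\in\cX$, the function $\Phi_f(x,\cdot)$ has exactly one minimizer
$\mu^f_x\in\cP(\cY)$. For all $f,h\in\cC(\cY)$, the map $(x,t)\mapsto\mu_x^{f+th}$ is continuous
on $\cX\times\bR$.
\end{lemma}

By (F2), some stochastic map $T^f$ satisfies $T^f_x\sharp\bS=\mu^f_x$ for all $x$. It minimizes
the integrand everywhere, so
\begin{equation}
\inf_T\cL(f,T)=\cL(f,T^f)=\bP(f^C)+\bQ(f),
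\label{eq-inner}
\end{equation}
where $f^C(x)\defeq\min_\mu\{C(x,\mu)-\mu(f)\}$. The right-hand side is the usual dual objective
of weak OT. Thus, optimal potentials may be defined through either expression.

The next lemma takes the place of the existence and duality theorems.

\begin{lemma}[At an optimal potential, the minimizers average to the target]
\label{lemma-marginal}
If $f^*$ is an optimal potential, then $\int_\cX\mu^{f^*}_x\,d\bP(x)=\bQ$.
\end{lemma}

So the distributions $\mu_x^{f^*}$ form a transport plan. Each of them is the only minimizer of
$\Phi_{f^*}(x,\cdot)$, and this gives the theorem.

\begin{theorem}[The inner minimizers are exactly the maps generating the OT plan]
\label{thm-main}
Let $k$ be a continuous characteristic PDS kernel, let $\gamma>0$, and let $f^*$ be any optimal
potential. Then there is exactly one OT plan $\pi^*$ for the cost \eqref{eq-cost}, and
$\Cost(\pi^*)=\inf_T\cL(f^*,T)$. For every stochastic map $T^*$,
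\begin{equation}
T^*\in\arginf_T\cL(f^*,T)
\quad\Longleftrightarrow\quad
T^*_x\sharp\bS=\pi^*(\cdot|x)\ \text{ for $\bP$-almost every }x.
\label{eq-main}
\end{equation}
\end{theorem}

For $\gamma\in(0,1]$, equivalence \eqref{eq-main} is Theorem~2 of \citet{knot}. The existence and
uniqueness of $\pi^*$ and the equality of the primal and dual values are inputs to their proof.
Here they are conclusions.

\subsection{Existence of Optimal Potentials}
\label{sec-potential}

\citet[\S6]{knot} list the existence of $f^*$ as a question left open. No further assumption is
needed for it.

\begin{proposition}[The outer supremum is attained]
\label{prop-existence}
For every continuous characteristic PDS kernel and every $\gamma>0$, an optimal potential
$f^*\in\cC(\cY)$ exists.
\end{proposition}

\subsection{Minimizers for the Weak Quadratic Cost}
\label{sec-quadratic}

Now let $\cX=\cY=\bR^D$, $\gamma>0$ and $u(y)=y$, so that \eqref{eq-cost} is the $\gamma$-weak
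quadratic cost. This kernel is not characteristic, and pointwise minimizers need not be unique.
They can, however, be written down. As usual for this cost, $\bP$, $\bQ$ and the distributions
$T_x\sharp\bS$ are taken to have finite second moments.

Let $\phi:\bR^D\to\bR$ be convex with a $\frac1\gamma$-Lipschitz gradient. Assume that its convex
conjugate $\overline\phi$ is finite everywhere and $\bQ$-integrable. The function
$\psi\defeq\overline\phi-\frac\gamma2\|\cdot\|^2$ is then convex
\citep[Proposition~12.60]{rw}. Put
\[
U_\psi(p)\defeq\big\{y\in\bR^D:\ \psi(y)=\psi(p)+\langle s,y-p\rangle
\text{ for all }s\in\partial\psi(p)\big\}.
\]

\begin{theorem}[The inner minimizers for the weak quadratic cost]
\label{thm-quadratic}
Let $f=\frac12\|\cdot\|^2-\overline\phi$. A stochastic map $T$ minimizes $\cL(f,\cdot)$ if and
only if
\[
\int_\cZ T_x(z)\,d\bS(z)=\nabla\phi(x)\quad\bP\text{-a.e.}
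\qquad\text{and}\qquad
T_x(z)\in U_\psi\big(\nabla\phi(x)\big)\quad\bP\times\bS\text{-a.e.}
\]
The minimizers form a convex set.
\end{theorem}

Theorem~1 of \citet{knot} is the case where $\phi$ is what they call an optimal restricted
potential. For such $\phi$ the dual value is finite, so $\overline\phi$ is $\bQ$-integrable. Our
proof makes no other use of optimality.

\section{Related Work}
\label{sec-related}

\textbf{Earlier proofs.} \citet{knot} check that \eqref{eq-cost} meets the hypotheses of the
existence and duality theorems of \citet{bbp}; see also \citep{grst,abc}. They pass to stochastic
maps through \citep[\S4.1]{not}, which invokes Rockafellar's theorem on interchanging an infimum
and an integral. They conclude by strict convexity. The observation that a characteristic kernel
makes the cost strictly convex is theirs, and we repeat its short verification.

Versions for general strictly convex costs and functionals appear in the appendix of \citep{not}
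and in \citep[Theorem~2]{gnot}. Quantitative versions are in \citep[Theorem~3]{gnot} and, for
barycenters, in \citep{kolesov}. One can also combine strict convexity with the complementary
slackness of \citet[Proposition~2.6]{bprs}. Each of these works builds on the existence of an OT
plan and on a duality theorem. For fake solutions under strong costs, see \citep{choi,chu}.

\textbf{Perturbing the dual maximizer.} The idea behind Lemma~\ref{lemma-marginal} is not ours.
\citet{gangbo} obtained Brenier's polar factorization as the Euler--Lagrange equation of a dual
problem, and \citet{gm} extended the method to other strong costs. In optimization, the same
mechanism is the envelope theorem of \citet{danskin}. The continuity in
Lemma~\ref{lemma-pointwise} is an instance of the maximum theorem of \citet{berge}. Our
contribution is to apply this method to the theorem of \citet{knot}. For strong costs, the method
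needs almost-everywhere differentiability of the potential to make the pointwise minimizer
unique. For kernel costs, uniqueness holds at every $x$ and for every $f$, so that step
disappears.

\textbf{Dual attainment.} \citet[Theorem~2.7]{bprs} obtain integrable dual maximizers for very
general weak costs, and \citet{abc} obtain maximizers in certain regular cases. Our proof of
Proposition~\ref{prop-existence} linearizes the cost and then follows the classical $c$-transform
argument \citep[Proposition~1.11]{santambrogio}.

\section{Evaluation}
\label{sec-evaluation}

Once existence and duality are granted, the earlier deductions of \eqref{eq-main} are brief too.
We therefore compare complete arguments. Table~\ref{table-tools} lists what the original proof
uses, including the steps inside the results that it cites. The later proofs discussed in
\S\ref{sec-related} retain the first three rows.

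\begin{table}[ht]
\centering\small
\begin{tabular}{llc}
\toprule
\textbf{Ingredient} & \textbf{Source in the original proof} & \textbf{Used here}\\
\midrule
Lower semicontinuity of $\pi\mapsto\Cost(\pi)$ & \citealp[Prop.~2.8]{bbp} & no\\
Existence theorem for OT plans & \citealp[Thm.~1.2]{bbp} & no\\
Convex duality in a space of measures & \citealp[Thm.~3.1]{bbp} & no\\
Measurable selection & \citealp[proof of Thm.~3.1]{bbp} & no\\
Interchange theorem for $\inf$ and $\int$ & \citealp[Lemma~3]{not} & no\\
\midrule
Weak compactness, (F1) & \citealp[\S2]{bbp} & yes\\
Representation by stochastic maps, (F2) & \citealp[\S4.1]{not} & yes\\
Strict convexity of the cost & \citealp[proof of Lemma~5]{knot} & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proof of \eqref{eq-main}. We replace the first five by the
cluster-point argument in Lemma~\ref{lemma-pointwise} and by inequality \eqref{eq-key}.}
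\label{table-tools}
\end{table}

\section{Discussion}

\textbf{Scope.} The proof of Theorem~\ref{thm-main} uses the kernel only to see that $C$ is
jointly continuous and strictly convex in $\mu$. The rest applies verbatim to any cost with these
two properties on compact metric spaces. It also shows that $x\mapsto\pi^*(\cdot|x)$ has a weakly
continuous version.

\textbf{Limitations.} Like the original theorem, ours assumes a compact domain and a continuous
kernel. The argument does not replace the general duality theorems, which allow non-compact
spaces and costs that are only convex and lower semicontinuous. It concerns exact solutions and
says nothing about the convergence of training.

\appendix
\section{Proofs}
\label{sec-proofs}

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lemma-pointwise}]
Since $\|u(y)-u(y')\|_\cH^2=k(y,y)-2k(y,y')+k(y',y')$, the map $u$ is continuous, and so is the
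integrand of \eqref{eq-cost}. Therefore, $C$ is continuous on $\cX\times\cP(\cY)$: this is clear
for a polynomial integrand, and polynomials are uniformly dense in $\cC(\cX\times\cY\times\cY)$.
Expanding the second square in \eqref{eq-cost} gives
\begin{equation}
C(x,\mu)=\mu(c_x)+\frac\gamma2\|u(\mu)\|_\cH^2,
\qquad
c_x(y)\defeq\frac12\|u(x)-u(y)\|_\cH^2-\frac\gamma2\|u(y)\|_\cH^2.
\label{eq-expanded}
\end{equation}
The map $\mu\mapsto u(\mu)$ is affine and injective, so $C(x,\cdot)$ is strictly convex. Thus,
$\Phi_f(x,\cdot)$ is continuous and strictly convex on the compact convex set $\cP(\cY)$, and it
has exactly one minimizer.

Let $(x_n,t_n)\to(x,t)$ and put $\nu_n=\mu_{x_n}^{f+t_nh}$. For every $\mu$ we have
$\Phi_{f+t_nh}(x_n,\nu_n)\le\Phi_{f+t_nh}(x_n,\mu)$. Passing to the limit shows that every cluster
point of $(\nu_n)$ minimizes $\Phi_{f+th}(x,\cdot)$, and so equals $\mu_x^{f+th}$. By compactness,
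$\nu_n\to\mu_x^{f+th}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma-marginal}]
Fix $h\in\cC(\cY)$. For $t\in\bR$, put $f_t=f^*+th$ and $T^t=T^{f_t}$. By \eqref{eq-inner} and
the optimality of $f^*$,
\begin{equation}
\cL(f_t,T^t)=\inf_T\cL(f_t,T)\le\inf_T\cL(f^*,T)\le\cL(f^*,T^t).
\label{eq-key}
\end{equation}
Subtracting the right end from the left end, we get
\[
t\,e(t)\le0,
\qquad\text{where}\quad
e(t)\defeq\bQ(h)-\int_\cX\mu_x^{f_t}(h)\,d\bP(x).
\]
The function $e$ is continuous by Lemma~\ref{lemma-pointwise} and dominated convergence. It is
nonpositive for $t>0$ and nonnegative for $t<0$, so $e(0)=0$. As $h\in\cC(\cY)$ was arbitrary,
the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lemma-marginal}, $d\pi^*(x,y)\defeq d\mu^{f^*}_x(y)\,d\bP(x)$ defines a plan in
$\Pi(\bP,\bQ)$. By Lemma~\ref{lemma-pointwise}, every Borel map $x\mapsto\nu_x\in\cP(\cY)$
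satisfies
\begin{equation}
\int_\cX\Phi_{f^*}(x,\nu_x)\,d\bP(x)\ \ge\ \int_\cX\Phi_{f^*}\big(x,\pi^*(\cdot|x)\big)\,d\bP(x),
\label{eq-compare}
\end{equation}
with equality if and only if $\nu_x=\pi^*(\cdot|x)$ for $\bP$-almost every $x$.

First take $\nu_x=\pi(\cdot|x)$ with $\pi\in\Pi(\bP,\bQ)$. On each side the terms with $f^*$
cancel, and \eqref{eq-compare} reads $\Cost(\pi)\ge\Cost(\pi^*)$, with equality only for
$\pi=\pi^*$. So $\pi^*$ is the unique OT plan.

Next take $\nu_x=T_x\sharp\bS$. Then \eqref{eq-compare} reads $\cL(f^*,T)\ge\Cost(\pi^*)$, and
$T^{f^*}$ attains equality. So $\inf_T\cL(f^*,T)=\Cost(\pi^*)$, and the equality case of
\eqref{eq-compare} is \eqref{eq-main}.
\end{proof}

\subsection{The Two Complements}

\begin{proof}[Proof of Proposition~\ref{prop-existence}]
Denote the value \eqref{eq-inner} by $J(f)$. We show that any $f\in\cC(\cY)$ can be replaced by a
member of a fixed equicontinuous family without decreasing $J$. Put $m_x=u(\mu_x^f)$ and
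\[
g_x(y)\defeq c_x(y)+\gamma\langle m_x,u(y)\rangle_\cH-\frac\gamma2\|m_x\|_\cH^2-f^C(x).
\]
By the definition of $f^C$ and by \eqref{eq-expanded}, every $\mu\in\cP(\cY)$ satisfies
\begin{equation}
\mu(f)\le C(x,\mu)-f^C(x)=\mu(g_x)+\frac\gamma2\|u(\mu)-m_x\|_\cH^2,
\label{eq-tangent}
\end{equation}
with equality at $\mu=\mu_x^f$. For $\mu=(1-s)\mu^f_x+s\delta_y$ with $s\in(0,1]$, this gives
\[
sf(y)\le sg_x(y)+\frac{\gamma s^2}{2}\|u(y)-m_x\|_\cH^2.
\]
We divide by $s$ and let $s\to0$ to get $f\le g_x$. Hence, $g\defeq\inf_xg_x\ge f$.

Let $R=\max_\cY\|u\|_\cH$. Up to an additive constant, $g_x(y)$ equals
$\langle\gamma m_x-u(x),u(y)\rangle_\cH+\frac{1-\gamma}2\|u(y)\|_\cH^2$. So each $g_x$, and with
them $g$, obeys the bound
\begin{equation}
|g(y)-g(y')|\le\big(1+\gamma+|1-\gamma|\big)R\,\|u(y)-u(y')\|_\cH .
\label{eq-modulus}
\end{equation}
In particular, $g\in\cC(\cY)$. The equality in \eqref{eq-tangent} gives
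$C(x,\mu)-\mu(g)\ge C(x,\mu)-\mu(g_x)\ge f^C(x)$. Thus, $g^C\ge f^C$, and $J(g)\ge J(f)$.

Adding a constant to $g$ does not change $J$. It therefore suffices to maximize $J$ over the
functions that obey \eqref{eq-modulus} and vanish at a fixed point of $\cY$. By the
Arzel\`a--Ascoli theorem, they form a compact subset of $\cC(\cY)$. Since
$|J(f)-J(f')|\le2\|f-f'\|_\infty$, the maximum is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-quadratic}]
Fix $x$ and put $p=\nabla\phi(x)$. Then $\phi(x)+\overline\phi(p)=\langle x,p\rangle$ and
$x\in\partial\overline\phi(p)$, that is, $x-\gamma p\in\partial\psi(p)$. For
$s\in\partial\psi(p)$, the function
\[
B_s(y)\defeq\psi(y)-\psi(p)-\langle s,y-p\rangle
\]
is continuous, convex and nonnegative. The set $U_\psi(p)=\bigcap_s\{B_s\le0\}$ is therefore
closed and convex. For a distribution $\mu$ with mean $m$ and a finite second moment, we expand
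the cost and complete the square:
\begin{align*}
C(x,\mu)-\mu(f)
&=\frac12\|x\|^2-\langle x,m\rangle+\frac\gamma2\|m\|^2+\mu(\psi)\\
&=\Big[\frac12\|x\|^2-\phi(x)\Big]+\frac\gamma2\|m-p\|^2+\mu(B_{x-\gamma p}).
\end{align*}
The bracket does not depend on $\mu$. It is $\bP$-integrable because $\phi$ grows at most
quadratically. The other two terms are nonnegative, and they vanish for the map
$T_x\equiv\nabla\phi(x)$. So $T$ is a minimizer exactly when both vanish at $\mu=T_x\sharp\bS$
for $\bP$-almost every $x$.

The first term vanishes if and only if $m=p$. In that case, $\mu(B_s)=\mu(\psi)-\psi(p)$ is the
same for all $s\in\partial\psi(p)$. The second term then vanishes if and only if every $B_s$
vanishes on the support of $\mu$, that is, $\mu\big(U_\psi(p)\big)=1$. Fubini's theorem turns this
into the stated condition.\footnote{The set $\{(p,y):y\in U_\psi(p)\}$ is Borel. It is the zero
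set of $\max_sB_s(y)=\psi(y)-\psi(p)+\psi'(p;p-y)$, and the directional derivative $\psi'$ is a
pointwise limit of a sequence of continuous functions.} Both conditions are preserved under convex
combinations of maps, so the set of minimizers is convex.
\end{proof}

\end{document}
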